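# Fractional-order coverage errors of bootstrap confidence bands for cumulative hazard, and the ranking reversal under box calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Rempala, Kenah and Lin (2026) found by simulation that the ranking of bootstrap schemes for Nelson–Aalen confidence bands can reverse when grid calibration is replaced by box calibration. First-order theory cannot distinguish these bands. We expand the coverage probability of six resampling schemes under both calibrations. Every grid-calibrated band undercovers at order $n^{-1/2}$. After box calibration the schemes separate into four rates. Gaussian multipliers overcover at exact order $n^{-1/2}$, Efron's bootstrap at exact order $n^{-3/4}$, and the weird and Poisson bootstraps at exact order $n^{-5/6}$, while exponential weights have error at most $n^{-1}$ up to logarithms. The three leading constants are explicit and positive. Hence, in large samples, the two calibrations rank the four groups in opposite orders, at every confidence level and under every smooth, positive censoring hazard ratio. The fractional terms are absent from ordinary Edgeworth expansions. They arise because integer weights confine the bootstrap path to a slowly moving lattice.

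## 1. Introduction

A bootstrap confidence band for a cumulative hazard requires a resampling scheme and a statistic whose resampled quantile sets the width. Common schemes are Efron's bootstrap (Efron, 1981; Akritas, 1986), Gaussian multipliers (Lin et al., 1994), the weird bootstrap (Andersen et al., 1993), the Bayesian bootstrap (Lo, 1993), and Poisson or exponential multipliers (Dobler et al., 2019). The usual statistic is the largest discrepancy on the grid of event times. Lin et al. (2026) proposed a box statistic, which also compares adjacent values of the two step functions, and proved its first-order validity. A related interpolation of beta jumps appears in the fiducial bands of Cui and Hannig (2019).

The principal finding of Lin et al. (2026) was empirical. The exchangeable bootstrap with exponential weights was the least accurate of their schemes under grid calibration, and usually the most accurate under box calibration. They noted the lack of a higher-order theory for such bands. Higher-order results exist for pointwise limits (Strawderman and Wells, 1997) and for smoothed hazard rates (Cheng et al., 2006), but neither setting involves the supremum of a jump process.

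We prove a ranking reversal and identify its cause. The $n^{-1/2}$ term does not explain it, because that term is identical for five of the six schemes. The schemes are separated by terms of orders $n^{-3/4}$ and $n^{-5/6}$, whose derivation is the main contribution. Effects of discreteness on the bootstrap are known for lattice data and sample quantiles (Singh, 1981). Here the data are continuous, and the fractional orders come from the interaction between integer weights and a shrinking risk set.

The role of overshoots in Brownian approximations goes back to Chernoff (1965) and Siegmund (1979). The closest earlier method is that of Keener (2013), from whom we take the use of the heat equation and of telescoping overshoot functions. His expansion has remainder $o(n^{-1/2})$ and assumes smooth functionals and identically distributed, strongly nonlattice steps. Our problem has a discontinuous functional, a moving lattice and a random critical value. For the last of these we combine the parity idea of Hall (1988) with a finite-dimensional version of the integration by parts used for Brownian suprema by Florit and Nualart (1995). The link between Brownian area functionals and the Airy function is classical (Groeneboom, 1989).

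Sections 2 and 3 define the model and the bands. Section 4 states the results, Section 5 relates them to the published simulations, and Section 6 discusses their scope. The proofs are in the Supplementary Material below.

## 2. Random censorship model

Let $T$ have absolutely continuous cumulative hazard $H_0$, and let $C$ be an independent censoring time. The data $\mathcal D_n$ are $n$ independent copies of $Z=T\wedge C$ and $\delta=1\{T\le C\}$. Fix $\tau$ with $0<H_0(\tau)<\infty$.

**Condition 1.** There is a positive, twice continuously differentiable function $c$ on $[0,H_0(\tau)]$ such that $\mathsf P(C\ge t)=\exp\{-\int_0^{H_0(t)}c(u)\,du\}$ for $t\le\tau$.

Thus $c$ is the ratio of the censoring hazard to the event hazard. It is constant in all the simulations of Lin et al. (2026). We measure time by $H_0$, so that $H_0(t)=t$, and continue to write $\tau$ for the endpoint. Put
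$$
y(t)=\mathsf P(Z\ge t),\qquad g=1/y,\qquad v(t)=\int_0^t g,\qquad v_C(t)=\int_0^t cg .
$$
Let $E_1<\dots<E_m$ be the event times in $[0,\tau]$, let $E_0=0$, and let $R_k$ be the number at risk at $E_k$. The Nelson–Aalen estimator, its error and its estimated terminal variance are
$$
\widehat H_n(t)=\sum_{E_k\le t}R_k^{-1},\qquad \Delta_n=\sup_{t\le\tau}|\widehat H_n(t)-H_0(t)|,\qquad V=n\sum_{k\le m}R_k^{-2}.
$$

An event is *negligible* if its probability is $O(n^{-a})$ for every $a$. A quantity is $\widetilde O(x)$ if its modulus is at most $x$ times a fixed power of $\log n$, outside a negligible event when it is random.

## 3. Resampling schemes and calibration

The resampled estimator $\widehat H_n^W$ has jump $W_k/Y_k$ at $E_k$. For *Efron's bootstrap*, $W_k$ is the multiplicity of the $k$th event in the resample and $Y_k$ is the resampled number at risk, with $0/0=0$. In the other schemes $Y_k=R_k$, and the $W_k$ are conditionally independent with the following laws.

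| Scheme | Law of $W_k$ |
|---|---|
| XBoot (exchangeable, renormalized exponential weights) | $R_k\,\mathrm{Beta}(1,R_k-1)$ |
| Exponential wild | $\mathrm{Exponential}(1)$ |
| Weird | $\mathrm{Binomial}(R_k,1/R_k)$ |
| Poisson wild | $\mathrm{Poisson}(1)$ |
| Gaussian wild | $\mathrm{Normal}(1,1)$ |

Let $b=0$ denote grid calibration and $b=1$ box calibration. The discrepancy is
$$
\widehat\Delta_b=\max_{1\le k\le m}\max\{\widehat H_n(E_k)-\widehat H_n^W(E_k),\ \widehat H_n^W(E_k)-\widehat H_n(E_{k-b})\}.
$$
For $b=1$ the maximum also includes $H_\tau^W-\widehat H_n(E_m)$. The boundary value $H_\tau^W$ is any measurable choice between the values of $\widehat H_n^W$ at $E_m$ and at the next event time, and equals the former if there is no later event. With $\hat q_b$ the conditional $(1-\alpha)$-quantile of $\widehat\Delta_b$, the band $\widehat H_n\pm\hat q_b$ has coverage $\mathsf P(\Delta_n\le\hat q_b)$.

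## 4. Coverage expansions

### 4.1. Four rates and the ranking reversal

Let $F$ be the distribution function of $\sup_{[0,1]}|B|$ for a standard Brownian motion $B$. For $q>0$ define
$$
f_q(r)=\sum_{j\in\mathbb Z}\frac{(-1)^j(2j+1)q}{(2\pi r^3)^{1/2}}e^{-(2j+1)^2q^2/(2r)},\qquad
w_q(s)=\Big(\frac2{\pi s}\Big)^{1/2}\sum_{j\in\mathbb Z}(-1)^je^{-2j^2q^2/s}.
$$
The first is the density of the exit time of $B$ from $(-q,q)$. The second is the inward derivative, at the boundary, of the probability of remaining in that interval for time $s$. Both are positive. Define a finite measure on $(0,\tau)$ by
$$
\nu_q(dt)=f_q\{v(t)\}\,w_q\{v(\tau)-v(t)\}\,g(t)^2\,dt .
$$
With $\mathcal N$ standard normal, put
$$
A(q)=\frac12\int d\nu_q,\qquad
A_{\rm E}(q)=\theta_{\rm E}\int \mathsf E|q+v_C^{1/2}\mathcal N|^{1/2}\,d\nu_q,\qquad
A_{\rm W}(q)=\theta_{\rm W}\int\{(1+c)g\}^{1/3}\,d\nu_q,
$$
where, in terms of the Riemann zeta function,
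$$
\theta_{\rm E}=\frac{(2\pi)^{1/2}\zeta(3/2)}{2\pi^2}\approx0.332,\qquad
\theta_{\rm W}=\frac{3^{5/6}(4\pi)^{1/3}\Gamma(2/3)\zeta(5/3)}{4\pi^2\,\Gamma(1/3)}\approx0.158 .
$$
Also put $\theta_{\rm G}=4/3+(2/\pi)^{1/2}\zeta(1/2)\approx0.168$.

**Theorem 1.** *Assume Condition 1, fix $\alpha\in(0,1)$, and evaluate $A$, $A_{\rm E}$ and $A_{\rm W}$ at $q_0=v(\tau)^{1/2}F^{-1}(1-\alpha)$. For $b=0,1$,*
$$
\mathsf P(\Delta_n\le\hat q_b)=1-\alpha-(1-b)An^{-1/2}+
\begin{cases}
\theta_{\rm G}A\,n^{-1/2}+\widetilde O(n^{-1}),&\text{Gaussian},\\
A_{\rm E}\,n^{-3/4}+\widetilde O(n^{-7/9}),&\text{Efron},\\
A_{\rm W}\,n^{-5/6}+\widetilde O(n^{-9/10}),&\text{weird, Poisson},\\
\widetilde O(n^{-1}),&\text{XBoot, exponential}.
\end{cases}
$$

Since $A$, $A_{\rm E}$ and $A_{\rm W}$ are positive and $0<\theta_{\rm G}<1$, the reversal follows at once.

**Corollary 1.** *For all sufficiently large $n$, the ranking by absolute coverage error under grid calibration is, from best to worst,*
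$$
\text{Gaussian};\quad\text{Efron};\quad\{\text{weird, Poisson}\};\quad\{\text{XBoot, exponential}\}.
$$
*Under box calibration the four groups appear in the opposite order.*

**Remark 1.** Efron's bootstrap and XBoot both reweight the numerator and denominator of the Nelson–Aalen ratio, yet their box-calibrated errors have different orders. Preserving the ratio is therefore not sufficient for the fastest rate. The exponential wild bootstrap shows that it is not necessary either.

### 4.2. Overshoots and the origin of the exponents

Theorem 1 follows from three propositions. Each assumes Condition 1 and holds uniformly on compact subsets of $(0,\infty)$.

**Proposition 1.** *The sampling law satisfies*
$$
\mathsf P(n^{1/2}\Delta_n\le q)=F\{q/v(\tau)^{1/2}\}+\tfrac13A(q)n^{-1/2}+\widetilde O(n^{-1}).
$$

**Proposition 2.** *The bootstrap law satisfies*
$$
\mathsf P(n^{1/2}\widehat\Delta_b\le q\mid\mathcal D_n)=F(q/V^{1/2})+(\rho_++\rho_--b)A(q)n^{-1/2}-\mathcal L_n(q)+\widetilde O(r_n),
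$$
*with the following values.*

| Scheme | $\rho_+$ | $\rho_-$ | $\mathcal L_n(q)$ | $r_n$ |
|---|---|---|---|---|
| Gaussian | $-\zeta(1/2)/\sqrt{2\pi}$ | $-\zeta(1/2)/\sqrt{2\pi}$ | $0$ | $n^{-1}$ |
| Efron | $5/6$ | $1/2$ | $A_{\rm E}(q)n^{-3/4}$ | $n^{-7/9}$ |
| Weird, Poisson | $5/6$ | $1/2$ | $A_{\rm W}(q)n^{-5/6}$ | $n^{-9/10}$ |
| XBoot, exponential | $1$ | $1/3$ | $0$ | $n^{-1}$ |

**Proposition 3.** *The effect of estimating the variance is given by*
$$
\mathsf P(n^{1/2}\Delta_n\le xV^{1/2})=\mathsf P\{n^{1/2}\Delta_n\le xv(\tau)^{1/2}\}+\widetilde O(n^{-1}).
$$

The numbers $\rho_\pm$ are mean overshoots of the two barriers, measured in jumps. Their sum is $1/3$ for the estimator and $4/3$ for the five non-Gaussian schemes. Box calibration subtracts exactly the excess.

The fractional exponents have the following informal explanation. With integer weights, the distance to a barrier modulo one jump changes only when the lattice moves. In Efron's bootstrap the lattice slides by about $n^{-1/2}$ jumps per step, so this phase is renewed after $n^{1/2}$ steps. In the weird bootstrap it stretches at rate $n^{-1}$, which shifts the phase by about $k^{3/2}/n$ during an excursion of $k$ steps, so renewal takes $n^{2/3}$ steps. Excursions this long have probabilities of order $n^{-1/4}$ and $n^{-1/3}$. Multiplying by the scaled jump size $n^{-1/2}$ gives $n^{-3/4}$ and $n^{-5/6}$.

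## 5. Comparison with simulation

For the exponential model of Lin et al. (2026) with $c=1$, $\tau=1$ and $\alpha=0.05$, the leading terms of the series give $A\approx0.24$ and $A_{\rm W}\approx0.18$. At $n=500$ the predicted grid deficit is about $1.1$ percentage points. Their reported deficits are $1.14$, $1.31$ and $1.40$ for the exponential wild, weird and XBoot schemes.

The $n^{-5/6}$ term is about $0.10$ points at this sample size, and the reported differences between weird and XBoot are $0.09$ under grid calibration and $0.05$ under box calibration. However, the gap between the two exponential schemes, which belongs to our remainder, is still about $0.2$ points. The asymptotic ranking can therefore require large samples. In particular, the simulations place the weird bootstrap between the two exponential schemes, whereas Theorem 1 shows that its coverage eventually exceeds both.

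## 6. Discussion

Among the six schemes, only those with exponential weights attain an error of nearly $n^{-1}$ after box calibration. For Efron's bootstrap and the weird bootstrap, no expansion $1-\alpha+an^{-1/2}+O(n^{-1})$ holds under either calibration.

We do not determine the $n^{-1}$ term, so we do not rank XBoot against the exponential wild bootstrap. The remainder exponents $7/9$ and $9/10$ are probably not optimal. Condition 1 also excludes uncensored data, for which the argument of Lemma 5 degenerates in the case of Efron's bootstrap.

# Supplementary Material

## S1. Strong approximation framework

Write $\varepsilon=n^{-1/2}$ and $\mathrm e(x)=\exp(2\pi\mathrm ix)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. The constant $c_0>0$ may change from line to line. Estimates are uniform in the indices and in $q$ on compact sets. We discard negligible events, stopping processes if a risk set falls below half its expected size. The variables involved have polynomially bounded second moments, so this does not affect any stated expectation.

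We use three published results.

**(a)** A martingale with at most $k\le n$ increments, each of conditional subexponential norm $\widetilde O(x)$, has maximum $\widetilde O(xk^{1/2})$. This follows by truncation from Freedman (1975). We also apply it to counting-process integrals, on time intervals of length $1/n$.

**(b)** The first $n$ centred partial sums of independent, identically distributed variables with an exponential moment can be coupled with Gaussian partial sums of the same variance to within $\widetilde O(1)$. The uniform empirical process can be coupled with a Brownian bridge to within $\widetilde O(\varepsilon)$ (Komlós et al., 1975, 1976).

**(c)** Let the increments $H>0$ of a renewal process have an exponential moment. If $H$ has a density, the mean overshoot of level $x$ is $\mathsf EH^2/(2\mathsf EH)+O(e^{-c_0x})$. If $H$ is integer-valued with span one, the renewal mass at $x$ is $1/\mathsf EH+O(e^{-c_0x})$ (Stone, 1965).

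We apply (c) to the strict ladder heights $H_\pm$ of walks with steps $\pm(W-1)$, and set $\rho_\pm=\mathsf EH_\pm^2/(2\mathsf EH_\pm)$. Expanding the Wiener–Hopf factorization at zero gives $\rho_+-\rho_-=\mathsf E(W-1)^3/3$. For exponential $W$ the height $H_+$ is exponential, and for Poisson $W$ we have $H_-=1$. This gives the values in Proposition 2. The Gaussian value is classical (Chernoff, 1965; Siegmund, 1979).

*The data.* Put $v_k=n\sum_{j\le k}R_j^{-2}$, $\gamma_k=1-R_{k+1}/R_k$ and $\bar\gamma_k=\{1+c(E_k)\}/R_k$. Outside a negligible event, $m\asymp n$, gaps between events are $\widetilde O(1/n)$, and
$$
\frac{R_k}n=y(E_k)+\widetilde O(\varepsilon),\qquad v_k=v(E_k)+\widetilde O(\varepsilon),\qquad
\sum_{j<i\le k}(\gamma_i-\bar\gamma_i)=\widetilde O\Big\{\frac{(k-j)^{1/2}}n\Big\}. \tag{S1}
$$
These follow from (a). For the last bound, where $k<m$, use that the number of censorings up to $t$ minus $\sum_{E_i\le t}c(E_i)$ is a martingale. Bootstrap probabilities below are conditional on such data.

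*The bootstrap walks.* Let $\mathcal F_k$ be generated by $W_1,\dots,W_k,Y_1,\dots,Y_{k+1}$, and set
$$
\xi_k=W_k-\frac{Y_k}{R_k},\qquad S_k=n^{1/2}\sum_{j\le k}\frac{\xi_j}{Y_j},\qquad \omega_k=n^{1/2}\Big(1-\frac{Y_{k+1}}{R_{k+1}}\Big)\quad(k<m).
$$
Thus $\omega_k=0$ except for Efron's bootstrap. Let $\sigma$ be the first $k\le m$ with $-S_k>q$ or $S_k+bn^{1/2}/R_k>q$, and let $\sigma=\infty$ if there is none.

*The sampling walk.* Let $X=n^{1/2}(\widehat H_n-H_0)$, let $Y(t)$ be the number at risk, and put $t_k=k\tau/n$. For this walk we reuse the notation, with $m=n$, $S_k=X(t_k)$, $v_k=v(t_k)$, $V=v(\tau)$ and $\omega_k=n^{1/2}\{1-g(t_k)Y(t_k)/n\}$. The filtration is the natural one, and $\sigma$ is the first $k$ with $\sup_{[0,t_k]}|X|>q$.

**Lemma 1.** *Each walk is a martingale with increments $\widetilde O(\varepsilon)$. The $k$th increment has conditional variance $(v_k-v_{k-1})\{1+\varepsilon\omega_{k-1}+\widetilde O(1/n)\}$. Its conditional third moment is within $\widetilde O(n^{-2})$ of a nonrandom number $\varkappa_k=O(n^{-3/2})$. There is a centred, jointly Gaussian pair $(B,\Omega)$, with $B$ a standard Brownian motion, such that*
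$$
S_k=B(v_k)+\widetilde O(\varepsilon),\qquad \omega_k=\Omega_k+\widetilde O(\varepsilon).
$$
*For Efron's bootstrap, $\Omega_k=B(v_k)+B'(v'_k)$, where $B'$ is an independent Brownian motion and $v'_k=v_C(E_k)+\widetilde O(\varepsilon)$.*

*Proof.* The moments follow from the jump laws and the counting-process compensator. In Efron's bootstrap, $W_k$ is conditionally $\mathrm{Binomial}(Y_k,1/R_k)$.

For the wild schemes, use (b) and summation by parts. Weird weights can be coupled with Poisson weights with $\widetilde O(1)$ disagreements. XBoot weights can be written as $R_k[1-\exp\{-W_k'/(R_k-1)\}]=W_k'+\widetilde O(1/n)$, with $W_k'$ standard exponential.

For Efron's bootstrap, order all the observations and subtract from each multiplicity the average multiplicity over its risk set. The residuals at events are the $\xi_k$. By (a), replacing $Y_j$ by $R_j$ in the denominator of $S_k$ costs $\widetilde O(\varepsilon)$. Also, $\omega_k$ is exactly the sum of the residuals before $E_{k+1}$, the $i$th multiplied by $n^{1/2}/(n-i)$. Both sums are bounded linear functionals of the resampled empirical process, so (b) applies. Their Gaussian counterparts are built from Helmert residuals, which are independent with variances $1-O(1/n)$. The event residuals give $B$, and the censoring residuals give $B'$.

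For the sampling walk we argue as in Burke et al. (1981). By (a), replacing $n/Y$ by $g$ in the martingale representation of $X$ costs $\widetilde O(\varepsilon)$. The result is a bounded linear functional of the empirical processes $\mathbb G_0,\mathbb G_1$ of the two subdistribution functions of $Z$. These can be read from one uniform empirical process, so (b) applies uniformly in time. ∎

The joint density of a Brownian maximum and endpoint is bounded, uniformly in time, where the maximum is bounded away from zero. Lemma 1 therefore gives, for $\varepsilon\le x'\le x$,
$$
\mathsf P\Big\{\big|\max_{j\le k}|S_j|-q\big|\le x',\ |S_k|\ge q-x\Big\}=\widetilde O(x'x). \tag{S2}
$$
The same bound holds for $B$. In particular,
$$
\mathsf P(\sigma>k,\ |S_k|\ge q-x)=\widetilde O(x^2),\qquad \mathsf P(\sigma=k)=\widetilde O(1/n). \tag{S3}
$$
For Efron's bootstrap and $x\le q/2$, adding the restriction $|\omega_k|\le\varpi$, with $\varpi\ge\varepsilon$, multiplies these bounds by $\varpi$. Indeed, $B'$ is independent of $B$, and the events are negligible unless $1/v_k'=\widetilde O(1)$.

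## S2. Reduction to the mean overshoot

**Lemma 2.** *For each walk,*
$$
\mathsf P(\sigma>m)=F(q/V^{1/2})+\mathsf E\{w_q(V-v_\sigma)(|S_\sigma|-q);\sigma<m\}+\widetilde O(1/n).
$$

*Proof.* Let $u(s,x)$ be the probability that Brownian motion from $x$ stays in $(-q,q)$ for time $s$, extended by odd reflection at $\pm q$. It is even in $x$, with $u_s=u_{xx}/2$, $u(s,q)=0$ and $u_x(s,q)=-w_q(s)$. The method of images gives
$$
\partial_x^ju=O[s^{-j/2}\exp\{-(q-|x|)^2/(4s)\}]\qquad(j\ge1,\ |x|\le2q).
$$
Put $s_k=V-v_k$ and $m'=m-\lceil\log^an\rceil$, with $a$ so large that $s_{m'}^{1/2}$ exceeds all increments and coupling errors. By (S3),
$$
\mathsf P(\sigma>m)=\mathsf E\{u(s_{m'},S_{m'});\sigma>m'\}+\widetilde O(1/n).
$$
For $k\le m'$, the conditional mean increment of $u(s_k,S_k)$ is
$$
\tfrac12\varepsilon(v_k-v_{k-1})\omega_{k-1}u_{xx}+\tfrac16\varkappa_ku_{xxx}+\widetilde O(n^{-2}s_k^{-2}),
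$$
with derivatives evaluated at $(s_{k-1},S_{k-1})$. All terms are negligible unless $q-|S_{k-1}|=\widetilde O(s_k^{1/2})$. By (S3), the remainder has expectation $\widetilde O(n^{-2}s_k^{-1})$ on $\{\sigma\ge k\}$.

In the two explicit terms, replace $(S,\omega)$ by $(B,\Omega)$ and the survival event by its Brownian counterpart. Changing the arguments costs $\widetilde O(n^{-3/2}\varepsilon s_k^{-2}\cdot s_k)$ by (S3). Changing the event costs $\widetilde O(n^{-3/2}s_k^{-3/2}\cdot\varepsilon s_k^{1/2})$ by (S2). The Gaussian expectation vanishes under $(B,\Omega)\mapsto-(B,\Omega)$. Since $\sum_{k\le m'} n^{-2}s_k^{-1}=\widetilde O(1/n)$,
$$
\mathsf Eu(s_{\sigma\wedge m'},S_{\sigma\wedge m'})=u(V,0)+\widetilde O(1/n).
$$
On $\{\sigma\le m'\}$ we have $u(s_\sigma,S_\sigma)=-w_q(s_\sigma)(|S_\sigma|-q)+\widetilde O\{(ns_\sigma)^{-1}\}$. By (S3), this remainder and the omitted indices $m'<\sigma<m$ each contribute $\widetilde O(1/n)$. ∎

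Define $t(r)$ by $v\{t(r)\}/v(\tau)=r/V$. For the bootstrap walks, $t(v_k)=E_k+\widetilde O(\varepsilon)$. Put $a_k=w_q(V-v_k)g\{t(v_k)\}$. For a side $\varsigma=\pm1$, let $\mathcal C_\varsigma=\{\sigma<m,\ \varsigma S_\sigma>0\}$.

**Lemma 3.** *For Lipschitz $\Psi$,*
$$
\mathsf E[a_\sigma\Psi\{t(v_\sigma)\};\mathcal C_\varsigma]=\tfrac12\int\Psi\,d\nu_q+\widetilde O(\varepsilon).
$$
*For Efron's bootstrap, $\theta_{\rm E}\mathsf E(a_\sigma|\omega_\sigma|^{1/2};\mathcal C_\varsigma)=A_{\rm E}(q)/2+\widetilde O(n^{-1/8})$.*

*Proof.* Let $r_1=v_{\sigma\wedge m}$, and let $r_2$ be the exit time of $B$, capped at $V$. At every time between $r_1$ and $r_2$, the running maximum of $|B|$ is $q+\widetilde O(\varepsilon)$.

Split $w_q(V-r)(g\Psi)\{t(r)\}$ smoothly into dyadic pieces supported on $s\le V-r\le4s$. Pieces with $s<1/n$ contribute $\widetilde O(\varepsilon)$. Each other piece is $O(s^{-1/2})$, with derivative $O(s^{-3/2})$. Its values at $r_1$ and $r_2$, multiplied by the respective side indicators, differ by $\widetilde O(s^{-3/2})\min(s,|r_1-r_2|)$. This includes exits on opposite sides, which force $1/|r_1-r_2|=\widetilde O(1)$.

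The difference vanishes unless one of the two times lies in the support. In that case $|B|=q+\widetilde O(s^{1/2})$ throughout $[V-5s,V]$. Integrating (S2) over this interval bounds the expected absolute difference by $\widetilde O(s^{-3/2}\cdot s\cdot\varepsilon s^{1/2})=\widetilde O(\varepsilon)$. Sum over the $O(\log n)$ pieces. Brownian scaling then replaces $V$ by $v(\tau)$ at cost $\widetilde O(\varepsilon)$, proving the first assertion.

Also $\mathsf E|r_1-r_2|=\widetilde O(\varepsilon)$ by (S2). The Brownian modulus of continuity shows that, on $\{\sigma<m\}$,
$$
|\omega_\sigma|^{1/2}-\big|B(r_2)+B'[v_C\{t(r_2)\}]\big|^{1/2}=\widetilde O\{(|r_1-r_2|+\varepsilon)^{1/4}\}.
$$
This has $L^4$ norm $\widetilde O(n^{-1/8})$, and $a_\sigma1\{\sigma<m\}$ has $L^{4/3}$ norm $\widetilde O(1)$ by (S3). Hölder's inequality and the preceding $L^1$ comparison give the second assertion. ∎

## S3. The overshoot estimate

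Fix $\varsigma$, and put $b_+=b$ and $b_-=0$. The distance to the barrier and the overshoot, both in jumps, are
$$
d_k=\varepsilon Y_{k+1}(q-\varsigma S_k),\qquad U=-d_\sigma .
$$
With $\Gamma_k=1-Y_{k+1}/Y_k=\widetilde O(1/n)$,
$$
d_k=(1-\Gamma_k)(d_{k-1}-\varsigma\xi_k),\qquad \mathsf E(\Gamma_k\mid\mathcal F_{k-1})=\gamma_k. \tag{S4}
$$
Exit on this side occurs when $d_{k-1}-\varsigma\xi_k<b_\varsigma Y_k/R_k$.

Let $\varpi(\omega)=|\omega|+n^{-1/6}$; only $|\omega|=\widetilde O(1)$ matters. A *weight of scale $N$*, for $1\le N\le n$, is a complex variable $\psi=\phi_\sigma h(\omega_\sigma)1_{\mathcal C_\varsigma}$ such that:

- $\phi_k$ is nonrandom, vanishes unless $m-k\asymp N$, and satisfies $|\phi_k|+N|\phi_k-\phi_{k-1}|=\widetilde O(1)$;
- $h^{(j)}=\widetilde O(\varpi^{-j})$ for each fixed $j\ge0$, and $h=1$ except for Efron's bootstrap.

Write $\langle\,\cdot\,\rangle=(n/N)\mathsf E(\cdot)$. By (S3), $\langle|\psi|\rangle=\widetilde O(1)$. The remaining notation depends on the scheme.

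| Scheme | $\vartheta_k$ | $\mathcal E$ | $K$ | $\lambda_l$ |
|---|---|---|---|---|
| Continuous weights | $0$ | $N^{-1/2}$ | | |
| Weird, Poisson | $\theta_{\rm W}\bar\gamma_k^{1/3}$ | $K^{-1}+N^{-1/2}$ | $n^{2/5}$ | $(\lvert l\rvert/n)^{1/3}$ |
| Efron | $\theta_{\rm E}(\varepsilon\lvert\omega_k\rvert)^{1/2}$ | $K^{-1}+n^{1/8}N^{-1/2}$ | $n^{5/18}$ | $(\lvert l\rvert\varepsilon)^{1/2}$ |

**Lemma 4.** *For every weight of scale $N$,*
$$
\langle\psi(U-\rho_\varsigma+b_\varsigma+\vartheta_\sigma)\rangle=\widetilde O(\mathcal E).
$$

Since $U=\widetilde O(1)$, we may assume that $N$ exceeds a suitable power of $\log n$, and that $N\ge n^{1/4}$ for Efron's bootstrap. We repeatedly use adapted processes $D_k$ that contain the factor $\phi_k$ and decay exponentially in $d_k$ on a scale at most $O(n^{1/3})$. They are negligible at time zero and at the opposite barrier. Up to negligible terms, therefore,
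$$
\mathsf E(D_\sigma;\mathcal C_\varsigma)=\sum_k\mathsf E\{\mathsf E(D_k-D_{k-1}\mid\mathcal F_{k-1});\sigma\ge k\}. \tag{S5}
$$
The sum has $O(N)$ terms. We call the inner conditional expectation the drift.

*Proof of Lemma 4 for continuous weights.* Consider the homogeneous walk from $x$ with steps $-\varsigma(W-1)$, where $W$ is Gaussian or exponential, stopped on falling below $b_\varsigma$. Let $\beta(x)$ be minus its expected final position, less $\rho_\varsigma-b_\varsigma$. This function is harmonic for $x\ge b_\varsigma$ and decays exponentially by (c).

Put $x_k=d_{k-1}-\varsigma\xi_k$, so that $x_{k+1}=(1-\gamma_k)x_k-\varsigma\xi_{k+1}$. When $x_k=\widetilde O(1)$, this transition is within $\widetilde O(1/n)$ of the homogeneous one in total variation. Indeed, the step densities have bounded variation, and the XBoot law is within $O(1/n)$ of the exponential law. Hence $D_k=\phi_k\beta(x_k)$ has drift $\widetilde O(1/N)$, and the drift is negligible unless $x_{k-1}=\widetilde O(1)$. Since $U=-x_\sigma+\widetilde O(1/n)$, (S3) and (S5) give the assertion with error $\widetilde O(1/N)$. ∎

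## S4. Integer-valued weights

Here the scheme is Efron, weird or Poisson, and $l$ is an integer. Lemma 5 shows that the phase $d_k$ modulo one is nearly uniform before exit. Lemma 6 uses this to obtain equations for the Fourier coefficients of $U$, and Lemma 7 allows us to solve them.

**Lemma 5.** *Let $0<|l|\le3K$ and $1\le\ell=O\{(n/|l|)^{1/3}\}$. Suppose that a nonrandom function $\mathcal R(d,\omega)$ satisfies*
$$
|\mathcal R|+\ell|\partial_d\mathcal R|+n^{-1/6}|\partial_\omega\mathcal R|\le e^{-c_0d/\ell}\qquad(d\ge0).
$$
*Then, for $k<m$,*
$$
\mathsf E\{\mathrm e(ld_k)\mathcal R(d_k,\omega_k);\sigma>k\}=\widetilde O(\ell/n).
$$
*For Efron's bootstrap the bound gains a factor $\varpi\ge n^{-1/6}$ if $\mathcal R$ vanishes for $|\omega|>\varpi$.*

*Proof.* Extend $\mathcal R$ to $d<0$ by its value at $d=0$. Put $Q=\lceil(n/|l|)^{2/3}\rceil$ and $j=k-Q\lceil\log^2n\rceil$. If $j<1$, the walk is far from the barrier and the assertion is immediate. Otherwise condition on $\mathcal F_j$. We may assume that $\sigma>j$ and $d_j=\widetilde O(Q^{1/2})$, since the contribution is otherwise negligible. Then $d_i=\widetilde O(Q^{1/2})$ for $j\le i\le k$.

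Each successive multiplicity in this window is conditionally within $\widetilde O(Q^{1/2}/n)$ of $\mathrm{Poisson}(Y_{j+1}/R_{j+1})$, both in mean and in total variation. Because $Q^{3/2}=O(n)$, the multiplicities can be coupled with independent Poisson variables with $\widetilde O(1)$ disagreements. Apply (b) separately to events and censorings. By (S4),
$$
d_i=\tilde d_i+\widetilde O(1),\qquad \tilde d_i=d_j-\varsigma G_i,
$$
where $G$ is a Gaussian random walk with $G_j=0$ and step variance $1+o(1)$. For Efron's bootstrap we also obtain
$$
\omega_i=\tilde\omega_i+\widetilde O(\varepsilon),\qquad \tilde\omega_i=\omega_j+n^{1/2}(G_i+G_i')/R_j,
$$
with $G'$ independent of $G$. For the other two schemes put $\tilde\omega_i=0$.

Since $W_i$ is an integer, $\xi_i\equiv\varepsilon\omega_{i-1}$ modulo one. Summing (S4) gives
$$
d_k\equiv\Phi+\widetilde O(Q/n)\pmod 1,\qquad \Phi=d_j-\sum_{j\le i<k}(\varsigma\varepsilon\tilde\omega_i+\bar\gamma_j\tilde d_i). \tag{S6}
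$$
To justify replacing $\Gamma_i$ by $\bar\gamma_j$, first bound $\sum(\Gamma_i-\gamma_i)d_{i-1}$ by (a). The partial sums of $\gamma_i-\bar\gamma_j$ are nonrandom and $\widetilde O(Q^{1/2}/n)$ by (S1). Summation by parts and (a) then bound $\sum(\gamma_i-\bar\gamma_j)d_{i-1}$. Both bounds are $\widetilde O(Q/n)$.

Now replace $\mathrm e(ld_k)\mathcal R(d_k,\omega_k)$ by $\mathrm e(l\Phi)\mathcal R(\tilde d_k,\tilde\omega_k)$. Since $|l|Q/n=O(1/\ell)$, the error is $\widetilde O(1/\ell)$, on an event of probability $\widetilde O(\ell^2/n)$ by (S3). Next replace survival by $\min_i\tilde d_i\ge0$. A discrepancy requires $\max_{i\le k}|S_i|=q+\widetilde O(\varepsilon)$, so it costs $\widetilde O(\ell/n)$ by (S2). Both errors gain the factor $\varpi$ in the stated case.

It remains to bound the Gaussian expectation. Condition also on $G'$, and divide the window into blocks of length $Q$. The coefficient of each $G_i$ in $\Phi$ has modulus $c(E_j)/R_j$ for Efron's bootstrap and $\{1+c(E_j)\}/R_j$ otherwise. Given the endpoints of a block, its contribution to $l\Phi$ is therefore Gaussian with variance at least $c_0l^2Q^3/n^2\ge c_0$.

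Without killing, the transition operator of a block, including its phase factor, thus has supremum norm at most $e^{-c_0}$. From a starting point with killing probability $p$, the killed operator is bounded both by $e^{-c_0}+p$ and by $1-p$. Its norm is at most $(1+e^{-c_0})/2<1$. The product over $\lceil\log^2n\rceil$ blocks is negligible. ∎

We next define complex rates $\mu_l$. For the weird and Poisson schemes, let $\mathcal A=\mathrm{Ai}/\mathrm{Ai}(0)$, so that $\mathcal A''(x)=x\mathcal A(x)$, and put
$$
\kappa_k^3=4\pi\mathrm il\bar\gamma_k,\quad|\arg\kappa_k|=\pi/6,\qquad
\mu_l=-\mathcal A'(0)\kappa_\sigma=\frac{3^{1/3}\Gamma(2/3)}{\Gamma(1/3)}\kappa_\sigma .
$$
For Efron's bootstrap put $\mu_l=\mu(\omega_\sigma)$, where $\mu(\omega)$ is the small root with positive real part of
$$
e^{\varsigma\mu}-1-\varsigma\mu=2\pi\varepsilon(|l|n^{-1/6}+\mathrm i\varsigma l\omega). \tag{S7}
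$$
This root is an analytic function of the principal square root of twice the right side, with derivative one at zero. Hence $\operatorname{Re}\mu\asymp\lambda_l\varpi^{1/2}$ and $\mu^{(j)}=O(\lambda_l\varpi^{1/2-j})$. In all three schemes, multiplication by $\mu_l/\lambda_l$ preserves the class of weights of scale $N$.

**Lemma 6.** *For $0<|l|\le3K$,*
$$
\langle\psi\,\mathrm e(-lU)(1+\mu_lU+\tfrac12\mu_l^2U^2)\rangle=\widetilde O(\mathcal E).
$$

*Proof for the weird and Poisson schemes.* Write $\lambda=\lambda_l$ and $\ell=\min(\lambda^{-1},N^{1/2})$. To absorb the irregularity of the risk sets, define
$$
\eta_0=0,\qquad\eta_k=(1-\lambda^2)\eta_{k-1}+\gamma_k-\bar\gamma_k .
$$
Summation by parts in (S1) gives $\eta_k=\widetilde O\{1/(n\lambda)\}$. Thus $l\eta_k=\widetilde O(\lambda^2)$, and
$$
l(1+\eta_k)(1-\gamma_k)=l(1+\eta_{k-1}-\bar\gamma_k)+\widetilde O(\lambda^4). \tag{S8}
$$
Choose a smooth $\chi$ supported on $[-2,2]$ and equal to one on $[-1,1]$. Set
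$$
D_k=\mathrm e(ld_k)\Theta_k(d_k),\qquad\Theta_k(x)=\phi_k\,\mathrm e(l\eta_kx)\,\mathcal A(\kappa_kx)\,\chi(x/N^{1/2}).
$$
The Airy function and its derivatives decay exponentially along the chosen rays.

Write $d=d_{k-1}$ and $x=d-\varsigma\xi_k$. Since $\xi_k$ is an integer, (S4) and (S8) give
$$
D_k=\mathrm e(ld)\{(1-2\pi\mathrm il\bar\gamma_kx)\Theta_{k-1}(x)+\widetilde O(\lambda^3+N^{-1})e^{-c_0x/\ell}\}.
$$
Direct differentiation gives $\Theta_{k-1}''(x)=\kappa_k^3x\Theta_{k-1}(x)$, with an error of the same form. Here terms containing a derivative of $\chi$ are $\widetilde O(1/N)$, because they are supported on $x\asymp N^{1/2}$ and $\lambda N^{1/2}e^{-c_0\lambda N^{1/2}}$ is bounded.

Expand in $\xi_k$, which has mean zero and variance $1+O(1/n)$. Third derivatives of $\Theta_{k-1}$ are $\widetilde O(\ell^{-3})e^{-c_0x/\ell}$, and the terms $\kappa_k^3d/2$ and $-2\pi\mathrm il\bar\gamma_kd$ cancel. The drift is therefore $\mathrm e(ld)\mathcal R_k(d)$, where $\mathcal R_k$ is nonrandom and
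$$
|\mathcal R_k|+\ell|\mathcal R_k'|=\widetilde O(\lambda^3+N^{-1})e^{-c_0d/\ell}.
$$
The derivative bound follows from the same expansion, since each differentiation contributes a factor $\widetilde O(1/\ell)$. Lemma 5 and (S5) give
$$
\langle D_\sigma1_{\mathcal C_\varsigma}\rangle=\widetilde O\{(\lambda^3+N^{-1})\ell\}=\widetilde O(\lambda^2+N^{-1/2}).
$$
On $\mathcal C_\varsigma$, $D_\sigma=\psi\,\mathrm e(-lU)\{1+\mu_lU+\widetilde O(\lambda^2)\}$. Since $\lambda^2=O(1/K)$, the assertion follows.

*Proof for Efron's bootstrap.* Set
$$
D_k=\phi_k\,\mathrm e(ld_k)\Theta(d_k,\omega_k),\qquad\Theta(d,\omega)=h(\omega)e^{-\mu(\omega)d}.
$$
At the current state $(d,\omega)$, put $\lambda=\lambda_l\varpi^{1/2}$ and $J=|l|n^{-2/3}$. Then
$$
\partial_d^i\partial_\omega^j\Theta=\widetilde O(\lambda^i\varpi^{-j})e^{-c_0\lambda d},\qquad
\frac\varepsilon\varpi\le\lambda,\qquad\frac{\lambda\varepsilon}\varpi=\frac{|l|}{n\lambda}\le J\le\lambda^2. \tag{S9}
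$$
Let $x=d-\varsigma\xi_k$ and $\iota=\omega_k-\omega_{k-1}=\widetilde O(\varepsilon)$. We have $\mathrm e(ld_k)=\mathrm e(ld)\,\mathrm e(-\varsigma l\varepsilon\omega)\,\mathrm e(-l\Gamma_kx)$. By (S9) and Taylor's theorem,
$$
\begin{aligned}
\mathrm e(-l\Gamma_kx)\Theta(d_k,\omega_k)={}&\Theta(x,\omega)+\iota\Theta_\omega-\varsigma\xi_k\iota\Theta_{d\omega}+\tfrac12\iota^2\Theta_{\omega\omega}\\
&-2\pi\mathrm il\Gamma_kd\,\Theta+\widetilde O(\lambda J)e^{-c_0\lambda d},
\end{aligned}
$$
where omitted arguments are $(d,\omega)$. The binomial generating function and (S7) give
$$
\mathrm e(-\varsigma l\varepsilon\omega)\,\mathsf E\{\Theta(x,\omega)\mid\mathcal F_{k-1}\}=\Theta(d,\omega)\{e^{2\pi J}+\widetilde O(|l|/n)\}.
$$
The conditional mean of $\iota$ is zero, and that of $\Gamma_k$ is $\gamma_k$. The conditional means of $\xi_k\iota$ and $\iota^2$ are multinomial covariances, hence nonrandom multiples of $Y_k/R_k=1-\varepsilon\omega$. The drift is consequently
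$$
\mathrm e(ld)\mathcal R_k(d,\omega)+\widetilde O(\lambda J)e^{-c_0\lambda d},
$$
where $\mathcal R_k$ is nonrandom and
$$
|\mathcal R_k|+\lambda^{-1}|\partial_d\mathcal R_k|+\varpi|\partial_\omega\mathcal R_k|=\widetilde O(J+N^{-1})e^{-c_0\lambda d}.
$$

Use a smooth dyadic partition in $\varpi$. On each piece apply Lemma 5, with $\ell\asymp1/\lambda$, to the first term, and apply (S3) with its factor $\varpi$ to the second. Each piece contributes $\widetilde O\{(J+N^{-1})\varpi/(n\lambda)\}$. Thus
$$
\langle D_\sigma1_{\mathcal C_\varsigma}\rangle=\widetilde O\{(J+N^{-1})/\lambda_l\}=\widetilde O(|l|^{1/2}n^{-5/12}+n^{1/4}/N)=\widetilde O(\mathcal E).
$$
On $\mathcal C_\varsigma$, $D_\sigma=\psi\,\mathrm e(-lU)e^{\mu_lU}$. The cubic remainder of the exponential is $\widetilde O(\lambda_K^3)=\widetilde O(n^{-1/3})$, which is $\widetilde O(\mathcal E)$. ∎

**Lemma 7.** *There are coefficients $\Pi_p(j)=O\{1/(1+|j|)\}$, for $p=1,2$, with $\Pi_1(0)=\rho_\varsigma-b_\varsigma$ and $\Pi_1(j)=-1/(2\pi\mathrm ij)$ for $j\ne0$, such that for $|l|\le3K$,*
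$$
\langle\psi\,\mathrm e(-lU)U^p\rangle=\sum_{|j|\le K}\Pi_p(j)\langle\psi\,\mathrm e\{(j-l)U\}\rangle
+\widetilde O\Big\{\mathcal E+\lambda_l^2+\frac1K\sum_{0<|j|\le K}|\langle\psi^+\mathrm e(jU)\rangle|\Big\}.
$$
*Here $\psi^+$ is a nonnegative weight of scale $N$.*

*Proof.* Choose $\psi^+$ with $h=1$ and with its sequence equal to one within distance $c_0N$ of the support of $\phi$.

Consider the integer walk with steps $-\varsigma(W-1)$, where $W$ is $\mathrm{Poisson}(1)$, stopped on falling below $b_\varsigma$. By (c), as the starting point increases, the moments of its final position converge exponentially fast to those of a variable $I$ with
$$
\mathsf P(b_\varsigma-I=j)=\mathsf P(H_\varsigma\ge j)/\mathsf EH_\varsigma\qquad(j\ge1).
$$
For $p'=1,2$, let $\beta(i)$ be the $p'$th moment of the final position from $i$, less $\mathsf EI^{p'}$. It is harmonic for $i\ge b_\varsigma$. With $\{d\}$ the fractional part and $p'\le p$, apply (S5) to
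$$
D_k=\phi_kh(\omega_k)\,\mathrm e(ld_k)\{d_k\}^{p-p'}\beta(\lfloor d_k\rfloor).
$$
Only $d_k=\widetilde O(1)$ matters. Unless $\|d_k\|=\widetilde O(\varepsilon)$, the integer part has the transition law and exit rule of the homogeneous walk, up to $\widetilde O(\varepsilon)$ in total variation. The other factors then change by $\widetilde O(\mathcal E+\lambda_l^2)$. By (S3), these steps contribute the first two error terms.

From an exceptional state, the walk exits within $\widetilde O(1)$ steps with probability at least $1/2$, and then $\|U\|=\widetilde O(\varepsilon)\le1/K$. After summing over $k$, the exceptional states therefore contribute $\widetilde O(1)\langle\psi^+1\{\|U\|\le1/K\}\rangle$.

Expanding $U^p=(-\lfloor d_\sigma\rfloor-\{d_\sigma\})^p$, we may thus replace $U^p$ by the periodic function $u\mapsto\mathsf E(-I-\{-u\})^p$, evaluated at $U$. Let $\Pi_p(j)$ be its Fourier coefficients. It is a polynomial on $(0,1)$, and for $p=1$ it equals $\rho_\varsigma-b_\varsigma+u-1/2$ there. This gives the stated coefficients.

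Truncating the series at $K$ gives an error $O[\min\{1,(K\|u\|)^{-1}\}]$, and this bound also covers the exceptional indicator. It is at most a constant times $K^{-1}$ times the sum of the Fejér kernels of dyadic orders up to $K$. Expanding these kernels gives the last error term. ∎

*Proof of Lemma 4 for integer-valued weights.* In all three schemes, $\lambda_1^2$, $\lambda_1\lambda_K$ and $\lambda_K^3$ are $O(1/K)$. Suppose that $\langle\psi\,\mathrm e(jU)\rangle=\widetilde O(x)$ for all weights of scale $N$ and all $0<|j|\le K'+K$, where $K'\le3K$. Apply Lemma 7 to the weights $\psi(\mu_l/\lambda_l)^p$, separate the term $j=l$, and substitute in Lemma 6. For $0<|l|\le K'$ this gives
$$
\langle\psi\,\mathrm e(-lU)\rangle=\frac{\langle\psi\mu_l\rangle}{2\pi\mathrm il}+\widetilde O(\lambda_Kx+\mathcal E). \tag{S10}
$$
The main term is $\widetilde O(\lambda_l/|l|)=\widetilde O(\lambda_1)$.

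Start with the trivial bound $x=1$ and $K'=3K$, obtaining $x=\lambda_K+\mathcal E$. Repeating with $K'=2K$ gives $x=\lambda_1+\lambda_K^2+\mathcal E$. A third application shows that (S10) has error $\widetilde O(\mathcal E)$ for $0<|l|\le K$.

Insert this in Lemma 7 with $l=0$ and $p=1$. The averaged error there is $\widetilde O(\mathcal E+\lambda_K/K)$. Since $\mu_{-l}=\overline{\mu_l}$,
$$
\langle\psi(U-\rho_\varsigma+b_\varsigma)\rangle=-\Big\langle\psi\sum_{1\le l\le K}\frac{\operatorname{Re}\mu_l}{2\pi^2l^2}\Big\rangle+\widetilde O(\mathcal E).
$$
For the weird and Poisson schemes,
$$
\operatorname{Re}\mu_l=\frac{3^{5/6}\Gamma(2/3)}{2\Gamma(1/3)}(4\pi l\bar\gamma_\sigma)^{1/3}.
$$
For Efron's bootstrap, (S7) gives
$$
\operatorname{Re}\mu_l=(2\pi l\varepsilon|\omega_\sigma|)^{1/2}+\widetilde O(\lambda_l^2+\lambda_ln^{-1/12}).
$$
In each case the sum over $l$ equals $\vartheta_\sigma+\widetilde O(1/K)$. ∎

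## S5. Proofs of the main results

### S5.1. Proof of Proposition 2

If $\mathsf P(\tau<T\le C)=0$, there is no event after $\tau$. Otherwise the number of later events, and hence the next risk set, is of order $n$. In either case the boundary term of $n^{1/2}\widehat\Delta_1$ is $S_m+\widetilde O(\varepsilon)$. By (S3), the required probability is $\mathsf P(\sigma>m)+\widetilde O(1/n)$.

On $\mathcal C_\varsigma$,
$$
|S_\sigma|-q=n^{1/2}U/Y_{\sigma+1}=\varepsilon g\{t(v_\sigma)\}U+\widetilde O(1/n).
$$
The expectation in Lemma 2 is therefore $\varepsilon\sum_\varsigma\mathsf E(a_\sigma U;\mathcal C_\varsigma)+\widetilde O(1/n)$.

Write $a_k=\sum_N(n/N)^{1/2}\phi_k^{(N)}$, summed over dyadic $N$, with each $\phi^{(N)}$ defining a weight of scale $N$. Lemma 4 replaces $U$ by $\rho_\varsigma-b_\varsigma-\vartheta_\sigma$, at total cost
$$
\widetilde O\Big\{\varepsilon\sum_N(N/n)^{1/2}\mathcal E\Big\}=\widetilde O(r_n).
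$$
Lemma 3 evaluates the remaining expectations, using $n\bar\gamma_k=\{(1+c)g\}\{t(v_k)\}+\widetilde O(\varepsilon)$. Summing over the two sides gives the result. ∎

### S5.2. Proof of Proposition 1

Apply Lemma 2 to the sampling walk. By optional stopping, $|S_\sigma|-q$ may be replaced by the overshoot of $X$ at its exact exit time. This is zero at the lower barrier, because $X$ has only upward jumps.

For the upper barrier put $d(t)=\varepsilon Y(t+)\{q-X(t)\}$. This process rises at speed $Y$. It jumps to $(d-1)(1-1/Y)$ at rate $Y$, and to $d(1-1/Y)$ at rate $cY$. Compare it with the process that rises at unit speed and falls by one at unit rate. Observed just after its jumps, the latter is a walk with centred exponential steps. Its limiting mean undershoot of zero is therefore the exponential value $\rho_-=1/3$.

Let $\beta(d)$ be the mean undershoot from $d$, less $1/3$, with $\beta(d)=-d-1/3$ for $d<0$. For $d>0$ we have $\beta'(d)=\beta(d)-\beta(d-1)$, so both $\beta$ and $\beta'$ decay exponentially by (c). Multiplication by $1-1/Y$ preserves signs. The generator of $d(t)$ applied to $\beta$ is consequently $O(e^{-c_0d})$.

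Apply Dynkin's formula on each interval $(t_{k-1},t_k]$, and use (S3) as in (S5). For every weight of scale $N$, the overshoot $U$ at the exact exit time satisfies $\langle\psi(U-1/3)\rangle=\widetilde O(1/N)$. The dyadic summation of Section S5.1 and Lemma 3 now give the correction $\varepsilon A(q)/3+\widetilde O(1/n)$. ∎

### S5.3. Proof of Proposition 3

The assertion involves only data on $[0,\tau]$. We may therefore change the model afterwards, so that $H_0(t)=t$ and $c$ is positive and twice continuously differentiable on $[0,\infty)$. The subdensities of $Z$ are $y_\delta=c^{1-\delta}y$.

Put $M=n^{1/2}\Delta_n$ and $q=xv(\tau)^{1/2}$. Expanding $(n/Y)^2$ about $g^2$, and bounding the martingale remainder by (a), gives $xV^{1/2}=q+\varepsilon L+\widetilde O(1/n)$, where
$$
L=\frac{x\varepsilon}{2v(\tau)^{1/2}}\sum_{i=1}^n\{\Lambda(Z_i,\delta_i)-\mathsf E\Lambda\},\qquad
\Lambda(t,\delta)=\delta g(t\wedge\tau)^2\{1-n(t-\tau)_+\}_+-2\int_0^{t\wedge\tau}g^2 .
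$$
The short ramp replaces $1\{t\le\tau\}$ and changes $L$ by only $\widetilde O(\varepsilon)$. By monotonicity and Proposition 1, it suffices to prove, uniformly in $q$ and $x$ separately, that
$$
\mathsf P(M\le q+\varepsilon L)-\mathsf P(M\le q)=\widetilde O(1/n). \tag{S11}
$$

*A Lipschitz version of the maximum.* Define
$$
\widetilde M=\sup_{t\le\tau}\{-X(t)\}\ \vee\ \sup_{t\ge0}n^{1/2}\big[\{\widehat H_n(t)\wedge(\tau+1)\}-t-(t-\tau)_+\big].
$$
On each cell of the sample space with fixed ordering and fixed indicators, $\widetilde M$ and $L$ are Lipschitz in $(Z_1,\dots,Z_n)$. Since $X(t)-X(\tau)=\widetilde O\{(t-\tau)^{1/2}+\varepsilon\}$ on $[\tau,\tau+1]$, we have $\widetilde M=M+\widetilde O(\varepsilon)$. Moreover, unless $M=|X(\tau)|+\widetilde O(\varepsilon)$, the two maxima agree and are attained only at event times before $\tau$, possibly as left limits. By (S2), the exceptional case occurs together with $M=q+\widetilde O(\varepsilon)$ with probability $\widetilde O(1/n)$.

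*A direction that increases the maximum.* Set $X=0$ at negative times. Let $\widetilde X$ be its convolution with a fixed smooth probability density rescaled to have support in $(0,\log^{-4}n)$. Then $\widetilde X-X=o(1)$ uniformly on $[0,\tau+1]$, outside a negligible event. Choose a smooth odd function $\varrho$ equal to one on $[q/2,\infty)$, and a smooth cutoff $\chi_0$ equal to one on $[0,\tau]$ and zero after $\tau+1$. Put
$$
\varphi(t)=-\chi_0(t)\varrho\{\widetilde X(t)\},\qquad\mathcal V=\varepsilon\sum_i\varphi(Z_i)\frac\partial{\partial Z_i}.
$$
Then $\mathcal V\widetilde M=O(1)$ almost everywhere. When $M=q+\widetilde O(\varepsilon)$ and the exceptional case does not occur, $\mathcal V\widetilde M=1$.

The field $\mathcal V$ is tangent to the faces $Z_i=Z_j$ and $Z_i=0$ of each cell. Because the kernel vanishes at zero, the derivative of $\widetilde X(t)$ with respect to $Z_i$ vanishes at $t=Z_i$. The divergence theorem thus gives $\mathsf E(\mathcal V\Phi)=-\mathsf E(\Phi\mathcal S)$ for bounded, cellwise Lipschitz $\Phi$, where
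$$
\mathcal S=\varepsilon\sum_i\frac{(\varphi y_{\delta_i})'}{y_{\delta_i}}(Z_i)
=-\sum_{\delta=0}^1\int_0^{\tau+1}\mathbb G_\delta\Big\{\frac{(\varphi y_\delta)'}{y_\delta}\Big\}'dt=\widetilde O(1).
$$
The second equality uses $\int(\varphi y_\delta)'=0$. Also $\mathcal VL=\widetilde O(1)$.

Take $\Phi=(q+\varepsilon L-\widetilde M)_+-(q-\widetilde M)_+$. It is $\widetilde O(\varepsilon)$, and equals $\varepsilon L1\{M\le q\}$ outside an event of probability $\widetilde O(\varepsilon)$. The divergence identity shows that the left side of (S11) equals
$$
\varepsilon\,\mathsf E(L\mathcal S+\mathcal VL;\ M\le q)+\widetilde O(1/n). \tag{S12}
$$

*Parity.* The ramp contributes to $\mathcal VL$ a constant times $\varphi(\tau)$ times the number of events in $(\tau,\tau+1/n]$, up to $\widetilde O(1/n)$. Both $M$ and $\varphi(\tau)$ are determined by the history to time $\tau$, given which this count has mean $y(\tau)+\widetilde O(\varepsilon)$. The rest of $\mathcal VL$ is an empirical average of a function of variation $\widetilde O(1)$. In (S12) we may therefore replace $\mathcal VL$, with error $\widetilde O(\varepsilon)$, by the integral of $\varphi$ against a fixed finite signed measure.

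Now replace $(X,\mathbb G_0,\mathbb G_1)$ by its Gaussian counterpart from the proof of Lemma 1. The integrand changes by $\widetilde O(\varepsilon)$, since derivatives of the smoothing kernel cost only powers of $\log n$. The event changes with probability $\widetilde O(\varepsilon)$. Under a change of sign of the Gaussian processes, $L$ and $\varphi$ are odd, while $\mathcal S$ and $M$ are even. The Gaussian expectation is zero, which proves (S11). ∎

### S5.4. Proof of Theorem 1

The function $F$ is smooth with positive derivative on $(0,\infty)$. Proposition 2 therefore gives $n^{1/2}\hat q_b=q_0+\widetilde O(\varepsilon)$. Near $q_0$, the functions $A$ and $A_{\rm W}$ are Lipschitz, and $A_{\rm E}$ is Hölder continuous of order $1/2$. Evaluating them at $q_0$ and inverting again gives
$$
n^{1/2}\hat q_b=V^{1/2}\{x_n+\widetilde O(r_n)\},
$$
where the nonrandom number $x_n$ solves
$$
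F(x_n)=1-\alpha-(\rho_++\rho_--b)A\varepsilon+\mathcal L_n(q_0).
$$
Bound the remainder above and below by nonrandom quantities, and apply Propositions 3 and 1 to both bounds. This yields
$$
\mathsf P(\Delta_n\le\hat q_b)=1-\alpha+(\tfrac13+b-\rho_+-\rho_-)A\varepsilon+\mathcal L_n(q_0)+\widetilde O(r_n).
$$
The sum $\rho_++\rho_-$ equals $4/3-\theta_{\rm G}$ for Gaussian multipliers and $4/3$ for the other five schemes. ∎
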